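# A Short Proof of the Rademacher-Sketch Theorem for Sum-Product Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verbin and Zhang proved that if a normed space $X$ has Rademacher dimension $\alpha>1$, then a random linear map from $\ell_1^n\otimes X$ to $\ell_1^m\otimes X$, with $m$ polynomial in $\alpha$ and $\log n$, preserves the norm of each fixed vector up to constant factors with constant probability. Their map uses several levels of subsampling and hashing. We give a short proof using one matrix with independent entries $\pm1/u$, where $u$ is uniform in $(0,1)$. The lower bound comes from flipping one sign, and the upper bound from writing each output coordinate as an integral of signed sums of unit vectors. The matrix is dense, but any integer $m\ge\alpha$ suffices, regardless of $n$.

## 1 Introduction

**Sum-product norms.** Let $X$ be a real normed space with norm $\|\cdot\|$, and write $[n]=\{1,\dots,n\}$. The sum-product space $\ell_1^n\otimes X$ is $X^n$ with the norm $\|x\|_{1,X}=\sum_{i\in[n]}\|x_i\|$. We want to replace $n$ by a much smaller number $m$ by means of a *weak embedding*: a random linear map that approximately preserves the norm of each fixed vector with good probability.

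Verbin and Zhang [12] constructed such an embedding, the Rademacher sketch. It subsamples the coordinates at geometrically decreasing rates and hashes each sample into cells with random signs. The analysis sorts the coordinates into classes by norm, selects the important classes, and controls the collisions and noise at each level. Later work on regression and subspace embeddings refines this multilevel design [3, 8, 9]. We know of no other proof for general $X$.

The case $X=\mathbb R$ has an easier solution, based on the dense Cauchy matrices of Indyk [4] and of Sohler and Woodruff [11]. By 1-stability, each output coordinate is $\|x\|_1$ times a Cauchy variable. Wang and Woodruff [13] obtain constant distortion from this, because the absolute values of $m$ independent Cauchy variables typically sum to $\Theta(m\log m)$. Theirs is the earlier argument closest to ours. For general $X$, however, the law of an output coordinate is not determined by $\|x\|_{1,X}$. We replace the stability identity by two elementary estimates that hold for vectors.

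### 1.1 Our results

Throughout, the letter $\varepsilon$ with subscripts denotes independent uniform signs.

**Definition 1 ([12]).** Fix a universal constant $c>0$. The space $X$ has *Rademacher dimension* $\alpha$ if, for all $s$ and all $x_1,\dots,x_s\in X$ of norm at most $T$,
$$\Pr\Big[\Big\|\sum_{i\in[s]}\varepsilon_ix_i\Big\|\le\alpha\sqrt s\,T\Big]\ge1-\alpha^{-c}.$$

This condition is empty when $\alpha\le1$, so $\alpha>1$ is always understood. Constants hidden by $O(\cdot)$ depend at most on $c$.

**Theorem 1.** *Let $X$ have Rademacher dimension $\alpha>1$, and let $m\ge\alpha$ be an integer. For every $n$ there is a random linear map $\mu:\ell_1^n\otimes X\to\ell_1^m\otimes X$ such that, for each $x$,*

- *$\|\mu(x)\|_{1,X}\ge\frac18\|x\|_{1,X}$ with probability at least $1-m^{-\sqrt m/32}$;*
- *$\|\mu(x)\|_{1,X}\le O(\|x\|_{1,X})$ with probability at least $0.99$.*

The main theorem of [12] sets $\lambda=\max\{\alpha,\log^3n\}$. It asks for target dimension $\lambda^{O(1)}$, a constant-factor lower bound with probability $1-1/\lambda^{\Omega(1)}$, and a constant-factor upper bound with probability $0.99$. Theorem 1 with $m=\lceil\lambda\rceil$ gives all three.

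The same map also gives the trade-off for arbitrary spaces in [12, Theorem 2].

**Theorem 2.** *For any normed space $X$ and any integer $m\ge2$, the conclusions of Theorem 1 hold with the upper bound replaced by $O(1+\log_mn)\,\|x\|_{1,X}$.*

Both are special cases of the following statement.

**Theorem 3.** *Let $K\ge1$ and $0<q<1$. Suppose that for all $s\le n$ and all $v_1,\dots,v_s\in X$ of norm at most $1$,*
$$\mathbf E\Big\|\sum_{i\in[s]}\varepsilon_iv_i\Big\|\le Ks^q.\tag{1}$$
*Put $L=(1+\ln K)/(1-q)$. For every integer $m\ge2$ there is a random linear map $\mu:\ell_1^n\otimes X\to\ell_1^m\otimes X$ such that, for each $x$,*

- *$\|\mu(x)\|_{1,X}\ge\frac18\|x\|_{1,X}$ with probability at least $1-m^{-\sqrt m/32}$;*
- *$\|\mu(x)\|_{1,X}\le200\,(9+L/\ln m)\,\|x\|_{1,X}$ with probability at least $0.99$.*

**Remarks.**

1. A space of Rademacher type $p\in(1,2]$ satisfies (1) with $q=1/p$. Theorem 3 therefore also covers $\ell_p$ for $1<p<2$, which has no finite Rademacher dimension.
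2. For $X=\ell_1^d$, Li, Woodruff and Yasuda [8, Theorems 1.4 and 1.5] give a similar trade-off between dimension and distortion using a multilevel sketch, together with a lower bound.
3. The price of the simpler proof is density. Updating one $x_i$ changes all $m$ cells of our sketch, but at most one cell per level in [12]. We treat the matrix entries as real numbers and do not discuss derandomization.

## 2 Earth-Mover Distance

This section recovers the application in [12]. Nothing in it is used later.

For multisets $A,B$ of equal size in $[\Delta]^2$, let $\mathsf{EMD}(A,B)$ be the least total $\ell_1$ length of a perfect matching between them. The space $\mathsf{EEMD}_\Delta$ of [12] is $\mathbb R^{\Delta^2}$ with a norm in which $x(A)-x(B)$ has length $\mathsf{EMD}(A,B)$, where $x(A)$ is the vector of multiplicities of $A$. Let $0<\epsilon<1$, and assume that $m=\Delta^\epsilon$ is an integer with $m\ge2$.

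**Fact 1 (Indyk [5], as formulated in [12]).** *There is a random linear map $F:\mathsf{EEMD}_\Delta\to\ell_1^n\otimes\mathsf{EEMD}_m$, with $n=\Delta^{O(1)}$, that never decreases the norm of a fixed vector and, with probability at least $0.95$, increases it by a factor of at most $O(1/\epsilon)$.*

**Corollary 1.** *For such $m$, there is a random linear map $\nu:\mathsf{EEMD}_\Delta\to\ell_1^m\otimes\mathsf{EEMD}_m$ with the following property. For each pair $A,B$ of equal size, the norm of $\nu(x(A)-x(B))$ is*

- *at least $\frac18\mathsf{EMD}(A,B)$ with probability at least $1-m^{-\sqrt m/32}$;*
- *at most $O(1/\epsilon)\,\mathsf{EMD}(A,B)$ with probability at least $0.94$.*

*Proof.* By John's theorem [6], a $d$-dimensional normed space has a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt d\,|v|$. Since $\mathbf E|\sum_i\varepsilon_iv_i|^2=\sum_i|v_i|^2$, such a space satisfies (1) with $K=\sqrt d$ and $q=1/2$. For $\mathsf{EEMD}_m$ this gives $K=m$ and $L=O(\ln m)$. Take $\nu=\mu\circ F$, with $\mu$ from Theorem 3 chosen independently of $F$. ∎

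## 3 The Embedding

For $j\in[m]$ and $i\in[n]$, choose a uniform sign $\varepsilon_{ji}$ and a uniform number $u_{ji}\in(0,1)$, all independently.

**The embedding $\mu$.** Define
$$\mu(x)=\frac{(Y_1,\dots,Y_m)}{m\ln m},\qquad\text{where}\quad Y_j=\sum_{i\in[n]}\frac{\varepsilon_{ji}}{u_{ji}}\,x_i .$$
This map is linear, and its distribution depends only on $n$ and $m$. We call the $Y_j$ *cells*.

**Remarks.** The weights $1/u$ come from the precision sampling of Andoni, Krauthgamer and Onak [2]. They combine these weights with random signs and a type-like constant to sketch cascaded norms, but decode by medians and thresholds. Looking at the largest rescaled coordinate is also the idea behind Andoni's max-stability sketch [1]. The use of signs to cancel small coordinates is taken from [12].

The analysis uses classical devices from probability in Banach spaces [7]. The sign flip in Lemma 1 is Lévy's argument, and the variance bound in Lemma 3 is Yurinskii's martingale argument. The integral in Lemma 2 is a continuous form of summation by parts. The qualitative link between cancellation of signs and 1-stable sums goes back to Pisier [10].

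## 4 Analysis

Fix $x\ne0$. Discard its zero coordinates and scale it so that $\|x\|_{1,X}=1$. Put $a_i=\|x_i\|$ and $v_i=x_i/a_i$, so that $\sum_ia_i=1$ and $\|v_i\|=1$. The cells are independent copies of
$$Y=\sum_i\varepsilon_iw_iv_i,\qquad w_i=a_i/u_i .$$
The weights $w_i$ are independent of each other and of the signs. For every $t>0$,
$$\Pr[w_i>t]=\min\{1,a_i/t\}.\tag{2}$$
We prove the two parts of Theorem 3 in Sections 4.1 and 4.2.

### 4.1 No underestimation

**Lemma 1.** *For every $t>0$, we have $\Pr[\|Y\|>t]\ge\dfrac1{2(1+t)}$.*

*Proof.* Condition on the weights, let $w_k$ be a largest one, and condition also on all signs except $\varepsilon_k$. The two possible values of $Y$ differ by $2w_kv_k$, so at least one of them has norm at least $w_k$. Hence, by (2),
$$\Pr[\|Y\|>t]\ \ge\ \tfrac12\Pr[\max_iw_i>t]\ \ge\ \tfrac12\Big(1-\prod_ie^{-a_i/t}\Big)\ =\ \tfrac12\big(1-e^{-1/t}\big).$$
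Finally, $e^{1/t}\ge1+1/t$ gives $1-e^{-1/t}\ge1/(1+t)$. ∎

The variables $Z_j=\min\{\|Y_j\|,\sqrt m\}$ are independent and lie in $[0,\sqrt m]$. By Lemma 1, their sum has mean
$$M\ \ge\ m\int_0^{\sqrt m}\frac{dt}{2(1+t)}\ \ge\ \frac{m\ln m}4 .$$
The Chernoff bound gives
$$\Pr\Big[\sum_jZ_j\le M/2\Big]\le e^{-M/(8\sqrt m)}\le m^{-\sqrt m/32}.$$
Outside this event, $\sum_j\|Y_j\|\ge\frac18m\ln m$. This proves the first part of Theorem 3.

### 4.2 No overestimation

**Lemma 2.** *Assume (1), and let $T\ge1$. There is a random variable $U\ge0$ such that $\mathbf EU\le L+\ln T$ and $\Pr[\|Y\|>U]\le1/T$.*

*Proof.* For $t>0$, let $N_t$ be the number of weights exceeding $t$, and let $S_t=\sum_{i:\,w_i>t}\varepsilon_iv_i$. Since $w_i=\int_0^\infty\mathbf 1[w_i>t]\,dt$,
$$Y=\int_0^\infty S_t\,dt .$$
By (2), $\mathbf EN_t\le1/t$. Given the weights, $S_t$ is a randomly signed sum of $N_t$ unit vectors. The triangle inequality, and then (1) with Jensen's inequality, give the two bounds
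$$\mathbf E\|S_t\|\le\mathbf EN_t\le\frac1t,\qquad\qquad\mathbf E\|S_t\|\le K\,\mathbf E[N_t^q]\le\frac K{t^q}.$$
Set $U=\int_0^T\|S_t\|\,dt$. The two bounds agree at $\tau=K^{-1/(1-q)}\le1$, and splitting the integral there gives
$$\mathbf EU\le\int_0^\tau\frac K{t^q}\,dt+\int_\tau^T\frac{dt}t=\frac1{1-q}+\ln\frac T\tau=L+\ln T .$$
If $N_T=0$, then $S_t=0$ for all $t\ge T$, so $\|Y\|\le U$. The opposite event has probability at most $\mathbf EN_T\le1/T$. ∎

Apply Lemma 2 to each cell with $T=200m$, obtaining $U_1,\dots,U_m$. By a union bound, $\|Y_j\|\le U_j$ for all $j$, except with probability $1/200$. By Markov's inequality, $\sum_jU_j\le200m(L+\ln T)$, except with probability $1/200$. So with probability at least $0.99$,
$$\|\mu(x)\|_{1,X}\le200\,\frac{L+\ln(200m)}{\ln m}\le200\Big(9+\frac L{\ln m}\Big),$$
where the last step uses $200m\le m^9$ for $m\ge2$. This completes the proof of Theorem 3. ∎

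### 4.3 Proofs of Theorems 1 and 2

Definition 1 bounds a probability, whereas (1) bounds a mean. A variance estimate connects them.

**Lemma 3.** *If $v_1,\dots,v_s$ have norm at most $1$, then $R=\|\sum_i\varepsilon_iv_i\|$ has variance at most $s$.*

*Proof.* Flipping one sign changes $R$ by at most $2$. Revealing the signs one at a time therefore writes $R-\mathbf ER$ as a sum of $s$ martingale differences, each of absolute value at most $1$. These differences are orthogonal. ∎

*Proof of Theorem 1.* Suppose that $\alpha\ge2$, and put $p=1-2^{-c}$. With $R$ as in Lemma 3, Definition 1 gives $\Pr[R\le\alpha\sqrt s]\ge p$. If $\mathbf ER>\alpha\sqrt s$, it follows that
$$p\,(\mathbf ER-\alpha\sqrt s)^2\le\operatorname{Var}R\le s .$$
Thus (1) holds with $q=1/2$ and $K=\alpha+p^{-1/2}$. Since $m\ge\alpha\ge2$, we have $L=O(\ln m)$, and Theorem 3 gives the result.

In the boundary range $1<\alpha<2$, the probability in Definition 1 can be arbitrarily close to zero. The appendix shows that (1) then holds with absolute constants $K$ and $q$, so Theorem 3 applies again. ∎

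*Proof of Theorem 2.* For $s\le n$, a signed sum of $s$ vectors of norm at most $1$ has norm at most $s\le\sqrt n\sqrt s$. Apply Theorem 3 with $K=\sqrt n$ and $q=1/2$, for which $L=2+\ln n$. ∎

## Appendix: The range $1<\alpha<2$

This case is needed only to keep the constant in Theorem 1 uniform as $\alpha\to1$. The argument is a variant of Pisier's submultiplicativity argument [10].

Let $f(s)$ be the supremum of $\mathbf E\|\sum_{i\in[s]}\varepsilon_iv_i\|$ over vectors of norm at most $1$. Padding with zero vectors shows that $f$ is nondecreasing.

The probability in Definition 1 is positive, so any 16 vectors of norm at most $T$ have a signed sum of norm at most $4\alpha T\le8T$. Every other signed sum has norm at most $16T$. The average norm over all $2^{16}$ choices of signs is therefore at most $bT$, where $b=16-2^{-13}$.

Split a randomly signed sum of $16s$ vectors of norm at most $1$ into 16 block sums $B_1,\dots,B_{16}$ of $s$ terms each. Multiplying the blocks by fresh independent signs does not change their joint law. Averaging over the fresh signs first, and then using Lemma 3, we get
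$$\mathbf E\Big\|\sum_kB_k\Big\|\le b\,\mathbf E\max_k\|B_k\|\le b\Big(f(s)+\Big(\sum_k\operatorname{Var}\|B_k\|\Big)^{1/2}\Big)\le b\big(f(s)+4\sqrt s\big).$$
Hence $f(16s)\le b\,(f(s)+4\sqrt s)$. Since $f(1)\le1$ and $b>15$, iteration gives
$$\frac{f(16^r)}{b^r}\le1+4\sum_{k\ge0}\Big(\frac4b\Big)^k<7 .$$
Put $q=\log_{16}b<1$. Rounding $s$ up to a power of 16 yields $f(s)\le7(16s)^q\le112\,s^q$, which is (1). ∎
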